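\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\paragraph}[1]{\par\addvspace{4pt plus 2pt}\noindent\textit{#1}\hspace{0.4em}\ignorespaces}

\title{Peak or band: level-free list recovery of small regression groups,\\
given a reference law for the covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression group that is outnumbered by arbitrary outliers can be recovered only as one entry
of a list of lines. In high dimension the worst-case error of a short list is about $\sigma/\pi$,
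where $\sigma$ is the noise scale of the group and $\pi$ its share of the data. We show that a
peak in the residuals removes the factor $1/\pi$. Given a reference law for the covariates with
smooth one-dimensional marginals, we construct one ranked list that uses no trimming level,
number of groups, group size or noise scale. Let a group in dimension $d$ have a bounded density
relative to the reference, and $n_1\gtrsim(d/\pi)\log(2/\pi)$ units. Suppose it is denser, by a
fixed factor, than the whole data are in a window of half-width $r$ about its line. Then it lies
within $O(r)$ of one of the first $O(1/\pi)$ entries, whatever lies outside the window, with
constants free of $d$. For standard normal covariates and normal errors, with
$\varepsilon n_1\le n_1$ foreign units within $7.5\sigma$ of the line, a refinement has error
$O\{\sigma(\varepsilon+\sqrt{d/n_1})\}$. In the population we prove a converse for every
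distribution. When $d\gtrsim\log(1/\pi)$, a short list that tolerates the loss of a small part of
a group cannot locate it better than to the order of the width of the band in which it is buried.
The constants are large, and the procedure is not a polynomial-time algorithm.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A group in clusterwise linear regression is a set of units $(x_i,y_i)$, with $x_i\in\R^d$
including an intercept, that satisfy
\begin{equation}
y_i=x_i^{\top}\theta+\sigma e_i
\label{eq:model}
\end{equation}
for coefficients $\theta$, a noise scale $\sigma$ and independent standardised errors $e_i$. The
data hold several such groups together with outliers, and no labels. We call the graph of
$x\mapsto x^{\top}\theta$ a \emph{line} in every dimension.

Trimming methods \citep{neykov2007,garcia2010} protect the fit by discarding a chosen fraction of
the units, and a small group may be discarded with the outliers. \citet{orujov2026} proposed to
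look for it afterwards. His recovery step searches the discarded units for a line and applies a
\emph{peak test}: among the units within $7.5$ scales of the line, a normal component must carry
at least half of the weight against a uniform band. The step worked in simulations with two
unequal groups, and sometimes accepted a band of noise. His theory gives the gain in likelihood
from adding a given line, and the outcome of the test on a given band. It leaves open what a peak
proves. If the outliers are arbitrary and far more numerous than the group, how many different
lines can show a peak, and how well does a peak locate a group?

The existing theory is pessimistic. Outliers can imitate about $1/\pi$ groups of share $\pi$, so
the answer has to be a list \citep{balcan2008,charikar2017}. The first efficient list procedures
for regression are those of \citet{karmalkar2019} and \citet{raghavendra2020}. For standard normal
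covariates and normal errors, \citet[Theorem~1.4]{diakonikolas2021} obtained, without regard to
computing time, a list of $O(1/\pi)$ lines with error $O\{(\sigma/\pi)\sqrt{\log(1/\pi)}\}$ from
$O(d/\pi^3)$ units. They also showed that in high dimension every list of length polynomial in
$1/\pi$ has worst-case error at least of order $\sigma/\{\pi\sqrt{\log(1/\pi)}\}$. A line with such
an error passes far from most units of its group.

Better accuracy has been obtained in other settings. The outliers may be taken to be uniform
\citep{stewart1995}, independent of the covariates \citep{dorsi2021}, or confined to the
responses \citep{diakonikolas2026}. \citet{dmitriev2024} recover outnumbered groups in location
mixtures, with stronger guarantees when the groups are far apart; regression lines, however,
cross. The fixed point clusters of \citet{hennig2003} are closest in spirit to a peak, since they
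define a regression group locally, by the absence of other units around it. We know of no earlier
result that gives a list of $O(1/\pi)$ lines with error $O(\sigma)$ from a condition on the
neighbourhood of the line alone.

This paper gives such a result. The difficulty is that lines share units. Near a crossing, one
unit supports many lines, and in high dimension there are exponentially many lines at mutual
distance between $\sigma$ and $\sigma/\pi$. We show that lines with a peak cannot share much. The
proof subtracts from the indicator of a narrow tube the normalised indicator of a wider one, and
uses the near-orthogonality of these differences. That device is due to \citet{roth1972}, and it is
a form of the high--low method of incidence geometry \citep{guth2019,cohen2023}; bounding the
overlap of tubes by a second moment goes back to \citet{cordoba1977}. The new step is an induction
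that removes the dimension. Near-orthogonality forces the number of peaks in a ball of coefficients
to grow only linearly with its radius, and linear growth gives near-orthogonality for a family
with one more member.

There are four results. The first three assume a reference law for the covariates with smooth
one-dimensional marginals (Section~\ref{sec:tubes}).
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt]
\item For every data set, one ranked list represents all peaks, of all sizes and scales, with
constants that do not depend on the dimension (Theorem~\ref{thm:list}).
\item A sufficiently large group with a bounded density relative to the reference is found among
the first $O(1/\pi)$ entries, with an error set by the units near its line. For standard normal
covariates and normal errors, the error is that of a single regression with the local fraction of
outliers (Theorem~\ref{thm:sample}).
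\item In the population, a group is located to within the width of the band that surrounds it, and
the data are equally consistent with a nearly complete group at every slope within a fraction of
that width (Theorem~\ref{thm:band}).
\item The theorem on peaks fails if the window may be as dense as the tube. It also fails if the
reference law is replaced by a small-ball condition on each group (Proposition~\ref{prop:limits}).
\end{enumerate}
These results concern what the data determine. We analyse a strengthened peak test and an
exhaustive search, not the algorithm of \citet{orujov2026}.

\section{Peaks and the ranked list}
\label{sec:method}

\subsection{Tubes and the reference law}
\label{sec:tubes}

Write $x=(1,\tilde x)$ with $\tilde x\in\R^p$, $d=p+1\ge2$, and let $|\cdot|$ be the Euclidean
norm. The \emph{reference law} $Q$ is a law for $x$ chosen by the analyst. Throughout we assume
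that, for some $\Lambda\ge1$ and every unit vector $u\in\R^p$, the projection $u^{\top}\tilde x$
has a continuously differentiable density $f_u$ under $Q$, with
\begin{equation}
\E_Q(u^{\top}\tilde x)^2\le\Lambda,\qquad |f_u'(t)|\le\frac{\Lambda}{1+t^2}.
\label{eq:Q}
\end{equation}
The standard normal law satisfies \eqref{eq:Q} with $\Lambda=1$ in every dimension. The covariates
of a group need not have law $Q$, and those of the outliers are unrestricted.

The \emph{volume} $\nu$ is the product of $Q$ with Lebesgue measure for $y$. The \emph{tube} of
half-width $s$ about $\theta$ is
\[
T(\theta,s)=\{(x,y):|y-x^{\top}\theta|\le s\},\qquad \nu\{T(\theta,s)\}=2s .
\]
The data are a finite measure $P$ of total mass $|P|$. For a sample, $P$ counts the units under
examination. These may be all the units, or those discarded by an earlier fit.

\subsection{When is a line a peak?}
\label{sec:peak}

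Fix a contrast $\kappa\in(0,1)$ and a spread constant $A\ge1$. Put $\eta=1-\kappa$ and
\begin{equation}
\begin{gathered}
h=\frac{80A}{\eta^3},\qquad q=\Bigl\lceil\log_2\frac{64Ah}{\eta}\Bigr\rceil,\qquad
C_0=\frac{8qh}{\eta},\\
b=1+8\sqrt{A\Lambda/\eta},\qquad L=\frac{16Ahb}{\eta},\qquad D=512\Lambda L .
\end{gathered}
\label{eq:constants}
\end{equation}
Let $\mathcal B_k$ be the class of Boolean combinations of three sets of the form
$\{\sum_{i\le k}c_i\one_{T_i}>c_0\}$, with tubes $T_i$ and real numbers $c_i$.

\begin{definition}
\label{def:peak}
Let $0<s\le r$ and $m>0$, and write $T=T(\theta,s)$ and $W=T(\theta,r)$. The quadruple
$(\theta,s,r,m)$ is a \emph{peak} of $P$, of scale $s$, radius $r$ and size $m$, if
\begin{align}
\frac{P(W)}{2r}&\le\kappa\,\frac{m}{2s},\label{eq:contrast}\\
P(T\setminus B)&\ge m\Bigl\{1-A\,\frac{\nu(T\cap B)}{\nu(T)}\Bigr\}
\quad\text{for all }B\in\mathcal B_k,\quad k=\lceil4C_0|P|/m\rceil+2 .\label{eq:spread}
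\end{align}
\end{definition}

With $B$ empty, \eqref{eq:spread} says that the tube holds at least $m$ units. Condition
\eqref{eq:contrast} is then the peak test: the window $W$ is less dense than the tube. The other
sets $B$ require the units to be spread over the tube, so that cutting out a small and simple
region leaves most of them. Some such condition is needed, because every line through a tight cloud
of outliers has a peak in its residuals.

\subsection{Selecting the lines}
\label{sec:select}

The \emph{class} of a peak is the pair $(\lfloor\log_2m\rfloor,\lfloor\log_2s\rfloor)$. Two peaks
are \emph{separated} if $|\theta-\theta'|\ge D\max(r,r')$. Algorithm~\ref{alg:list} keeps separated
representatives of each class, preferring small radii.

\begin{algorithm}[htbp]
\caption{The ranked list of peaks}
\label{alg:list}
\begin{algorithmic}[1]
\Require data $P$; reference law $Q$; constants $\kappa$, $A$, $\Lambda$
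\For{every class}
  \While{some peak of the class is separated from all those already selected in the class}
    \State select such a peak, with radius at most twice the infimum of their radii
  \EndWhile
\EndFor
\State \Return the selected peaks, in decreasing order of size
\end{algorithmic}
\end{algorithm}

\subsection{A refinement for normal groups}
\label{sec:refine}

In this subsection $Q$ is standard normal. Let $G_{\theta,\sigma}$ be the law of \eqref{eq:model}
with $x\sim Q$ and an independent standard normal error. The \emph{defect} of a triple
$(\theta,\sigma,w)$, where $w>0$ stands for the number of units in the group, is
\[
\delta(\theta,\sigma,w)=\sup_B\,|P(B)/w-G_{\theta,\sigma}(B)| ,
\]
the supremum being over the intersections $B$ of four half-spaces that lie in
$T(\theta,7.5\sigma)$. A triple is \emph{near} the entry $(\theta_j,s_j,r_j,m_j)$ of the list if
\[
|\theta-\theta_j|\le30Ds_j,\qquad s_j/2\le\sigma\le2s_j,\qquad m_j/2\le w\le4m_j .
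\]
Put $b_1=60D+2$, $N_1=\lceil4b_1\rceil+2$ and $\omega=1/(4N_1^2)$. Two triples \emph{meet} if
$Q\{|x^{\top}(\theta-\theta')|\le\sigma+\sigma'\}\ge\omega$.

For each entry $j$, consider the near triples that meet none of those already chosen for $j$. Choose
one whose defect is within $1/m_j$ of their infimum, and repeat until none is left. The
\emph{refined list} inserts the chosen lines directly after entry $j$.

\subsection{Constants and cost}
\label{sec:cost}

The inputs $Q$, $\kappa$ and $A$ say what counts as a group. None of them refers to the fraction of
outliers, the number of groups, their sizes or their scales. As stated, the search ranges over all
quadruples and all sets in $\mathcal B_k$, and we claim no bound on its running time.

If the candidates come from a finite pool, the second of these searches can be avoided. One selects
as though every candidate satisfying \eqref{eq:contrast} were a peak. Whenever too many are selected,
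the proof exhibits one that violates \eqref{eq:spread}, and it is deleted. This takes polynomially
many counts and volume evaluations, and the guarantee then covers the peaks in the pool
(Section~\ref{sec:proof-list}).

\section{Theoretical results}
\label{sec:theory}

All proofs are in the Supplement.

\paragraph{There are few peaks.} The first result is deterministic.

\begin{theorem}
\label{thm:list}
Let $Q$ satisfy \eqref{eq:Q}, and let $0<\kappa<1$ and $A\ge1$. For every finite measure $P$ and
every integer $i$, Algorithm~\ref{alg:list} selects at most $C_0|P|2^{-i}$ peaks with size in
$[2^i,2^{i+1})$. For every peak $(\theta,s,r,m)$ of $P$, one of the first $4C_0|P|/m$ entries
belongs to the same class and has coefficients within $2Dr$ of $\theta$.
\end{theorem}

The constants in \eqref{eq:constants} involve neither the dimension nor the range of the scales.
The rank has the right order, since $\lfloor|P|/m\rfloor$ distant parallel groups of size $m$ each
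need an entry. Up to a constant, outliers therefore gain nothing by letting false peaks share their
units.

\paragraph{Recovery of a group from a sample.} A group is now a sample of $n_1$ independent units
from a law $G$ such that, for some $\theta$, $\sigma>0$ and $\rho\ge1$,
\begin{equation}
G\{T(\theta,\sigma)\}\ge\tfrac23,\qquad G\le\frac{\rho}{2\sigma}\,\nu .
\label{eq:group}
\end{equation}
The errors may be skewed, heavy-tailed or dependent on $x$. With normal errors, \eqref{eq:group}
holds when the covariates have density at most $\rho$ relative to $Q$. In a fixed dimension, a normal
$Q$ thus covers every bounded covariate density with bounded support, for a suitable $\rho$.

An adversary who has seen the group removes at most $n_1/10$ of its units. It then adds arbitrary
\emph{foreign} units, up to a total of at most $n_1/\pi$ units, where $0<\pi\le1$. The foreign units
include the other groups. The removals allow for units that an earlier fit has assigned to another
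line.

\begin{theorem}
\label{thm:sample}
Assume \eqref{eq:Q} and \eqref{eq:group}, and take $\kappa=\frac12$ and $A=2\rho$. There is a
constant $C$, depending only on $\rho$ and $\Lambda$, such that if $0<\xi<1$ and
\[
n_1\ge C\Bigl\{\frac d\pi\log\frac2\pi+\log\frac1\xi\Bigr\},
\]
then the following hold with probability at least $1-\xi$, for every action of the adversary.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item For every $r\ge\sigma$ such that $T(\theta,r)$ contains at most $2n_1r/(7.5\sigma)$ units, one
of the first $C/\pi$ entries of the list is within $Cr$ of $\theta$.
\item Let $Q$ be standard normal and $G=G_{\theta,\sigma}$, so that we may take $\rho=\Lambda=1$.
Suppose that the removed units and the foreign units in $T(\theta,7.5\sigma)$ together number at most
$\varepsilon n_1$, with $\varepsilon\le1$. Then one of the first $C/\pi$ lines $\hat\theta$ of the
refined list satisfies
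\[
|\hat\theta-\theta|\le C\sigma\Bigl\{\varepsilon+\sqrt{\frac{d+\log(1/\xi)}{n_1}}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

At $r=7.5\sigma$ the condition in (i) allows the window twice as many units as the group. This is
the counterpart of the weight $\frac12$ in the test of \citet{orujov2026}, and it gives error
$O(\sigma)$ however small $\pi$ is. The radius $r=4\sigma/\pi$ always qualifies, so the worst-case
order is kept when there is no peak.

The bound in (ii) is the minimax rate for one regression with a small fraction $\varepsilon$ of
outliers \citep{gao2020}. Units outside the window affect the rank and the required sample size, but
not the error. The list does not depend on the group, so a union bound gives the theorem for several
groups at once, with no restriction on the ratio of their scales.

\paragraph{Peak or band.} In the population the criterion has a converse. Let $P$ be a probability
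law, and let $f$ be the density of its absolutely continuous part with respect to $\nu$. A
\emph{block} $(\theta,s,\lambda)$ is a group of constant density $\lambda$ on $T(\theta,s)$; its
mass is $2s\lambda$. The core of a normal group with covariate law $Q$ is an example. The
\emph{fill} of the block at radius $r$ is
\[
F(r)=\frac1{2r\lambda}\int_{T(\theta,r)}\min(f,\lambda)\,d\nu\in[0,1].
\]
Thus $F(s)\ge1-\tau$ means that $P$ contains the block after at most a fraction $\tau$ of it has
been removed.

Fix $0<\tau<\frac13$. For a block with $F(s)\ge1-\tau/2$, let $r_\ast$ be the smallest $r\ge s$
with $F(r)=1-\tau$. It exists because $F$ is continuous and tends to zero. Up to the distance
$r_\ast$, the block lies in a nearly full band of its own height.

\begin{theorem}
\label{thm:band}
Assume \eqref{eq:Q}. There is a constant $C=C(\tau,\Lambda)$ such that the following hold for every
law $P$.
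\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item There is one ranked list such that every block with $F(s)\ge1-\tau/2$ is within $Cr_\ast$ of
one of its first $C/(2s\lambda)$ entries.
\item For every such block, every slope vector within $\tau r_\ast/\sqrt\Lambda$ of the slope of
$\theta$ is the slope of a block $(\theta',s,\lambda)$ whose fill at radius $s$ is at least
$1-3\tau$. Any list of $N$ lines misses one of these blocks by at least
$\tau r_\ast N^{-1/p}/\sqrt\Lambda$.
\end{enumerate}
\end{theorem}

When $p\ge\log_2N$, both distances are of order $r_\ast$. The comparison holds for each $P$
separately, and it is exact up to constants and the change in the tolerated loss from $\tau/2$ to
$3\tau$. The fill ignores density above $\lambda$, so a large group that crosses a small one counts
no more than a small group would. Part (i) uses $f$ and is a population statement only.

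\paragraph{What cannot be relaxed.}

\begin{proposition}
\label{prop:limits}
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Let $Q$ be standard normal, $p\ge2$, $A=2$ and $\kappa=1$, and require \eqref{eq:spread} for
all measurable $B$. There is no constant $C$ such that every $P$ has a list with each peak within
$Cr$ of one of the first $C|P|/m$ entries.
\item For every $p\ge2$, $\sigma>0$ and $0<\pi\le\frac12$ there are a law $P$ and $p$ groups $G_j$
with the following properties. Each $G_j$ follows \eqref{eq:model} with coefficients $\theta_j$ and
errors uniform on $[-1,1]$, independent of $x$. On $T(\theta_j,7.5\sigma)$ we have $P=\pi G_j$. For
all unit vectors $u$, all $a\in\R$ and all $w\ge\pi$, we have
$G_j(|u^{\top}\tilde x-a|\le w)\le9w$. Every list of fewer than $p$ lines misses some $\theta_j$ by
at least $3\sigma/\pi$.
\end{enumerate}
\end{proposition}

By (i), the range $\kappa<1$ in Theorem~\ref{thm:list} is exact. In (ii) no window contains a foreign
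unit, and the covariates satisfy a small-ball condition of the kind used by \citet{karmalkar2019}.
The error of a short list is still of order $\sigma/\pi$. In high dimension a peak is therefore
informative only if more is known about the covariates.

\section{Discussion}
\label{sec:discussion}

A trimming level describes the contamination of the whole sample. For locating one group, the results
above replace it by the contamination near the line of that group. Distant outliers can form groups
of their own and lengthen the list, but they cannot blur a group that stands above its surroundings.
This supports the distinction between a peak and a band drawn by \citet{orujov2026}. It also suggests
an addition to his test: the residuals should be supplemented by a check that the units are spread
along the line.

Four limits remain. The constants in \eqref{eq:constants} are far too large to guide a choice in a
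sample of a few hundred units. The search is exhaustive; the statistical query bound of
\citet{diakonikolas2021} indicates that the general problem is costly in high dimension, and we do not
know the cost of attaining Theorem~\ref{thm:sample}. The constant $\rho$ can grow quickly with the
dimension if the reference law is badly chosen, and the vanishing error of
Theorem~\ref{thm:sample}(ii) is proved only for normal groups with a known covariate law. Finally, the
list does not say which entries are real, since outliers that copy a group exactly cannot be told from
one.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplement: proofs}

\section{Proof of Theorem~\ref{thm:list}}
\label{sec:proof-list}

Fix $m=2^i$ and put $N_0=\lfloor C_0|P|/m\rfloor+1$. All peaks $(\theta_j,s_j,r_j,m_j)$ in this
section have $m\le m_j<2m$. Their tubes and windows are $T_j$ and $W_j$. Since
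$2N_0\le4C_0|P|/m_j+2$, condition \eqref{eq:spread} holds for each of them and every
$B\in\mathcal B_{2N_0}$. Put
\[
\psi_j=\one_{T_j}-\frac{s_j}{r_j}\one_{W_j}=\chi_j(y-x^{\top}\theta_j).
\]
The function $\chi_j$ vanishes outside $[-r_j,r_j]$, and it satisfies $\int\chi_j=0$,
$\int|\chi_j|\le4s_j$ and $\int\chi_j^2\le2s_j$.

\begin{lemma}
\label{lem:pair}
If the peaks $j$ and $l$ are separated, then
\[
\Bigl|\int\psi_j\psi_l\,d\nu\Bigr|\le\frac{64\Lambda s_js_lr_j}{|\theta_j-\theta_l|^2}.
\]
\end{lemma}

\begin{proof}
Write $\theta_l-\theta_j=(a,v)$ with $v\in\R^p$, and let $\Delta$ be its norm. Separation gives
$r_j+r_l\le\Delta/2$. If $v=0$, the windows are disjoint and the integral is zero. Otherwise
$a+v^{\top}\tilde x$ has a density $g$ under $Q$. By \eqref{eq:Q},
\[
|g'(t)|\le\frac{\Lambda}{|v|^2+(t-a)^2}\le\frac{4\Lambda}{\Delta^2}\qquad\text{for }|t|\le\Delta/2 .
\]
Because $\int\chi_j=0$,
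\[
\int\psi_j\psi_l\,d\nu=\iint\chi_j(t)\chi_l(t')\{g(t-t')-g(-t')\}\,dt\,dt' .
\]
On the support of the integrand, the term in braces is at most $4\Lambda r_j/\Delta^2$ in absolute
value. Multiply by $4s_j\cdot4s_l$.
\end{proof}

The next lemma is the main step. It says that, within one class, a fixed share of the total size comes
from units that lie in at most $h$ tubes.

\begin{lemma}
\label{lem:main}
Consider $N\le N_0$ pairwise separated peaks with $s\le s_j<2s$. Put $M=\sum_j\one_{T_j}$ and
$E=\{1\le M\le h\}$. If $U$ is the whole space, or a union of at most $N_0$ tubes, then
\begin{equation}
\int_{E\setminus U}M\,dP\ \ge\ \frac{\eta Nm}4-\frac{Am}s\int_{E\cap U}M\,d\nu .
\label{eq:main}
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $N$. The case $N=0$ is trivial.

\emph{Step 1: linear growth.} We claim that, for every $j$ and every $R>0$,
\begin{equation}
\#\{l\ne j:|\theta_l-\theta_j|\le R\}\le LR/s .
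\label{eq:growth}
\end{equation}
Let $J$ be the set on the left, and define $M_J$ and $E_J$ from this subfamily. It has fewer than $N$
members. The induction hypothesis, with $U$ the whole space, gives
\[
\int_{E_J}M_J\,d\nu\ge\frac{\eta|J|s}{4A}.
\]
Let $V=T(\theta_j,bR)$. For $l\in J$, separation gives $s_l\le r_l\le R$, and \eqref{eq:Q} gives
$\E_Q\{x^{\top}(\theta_l-\theta_j)\}^2\le2\Lambda R^2$. By Chebyshev's inequality,
\[
\nu(T_l\setminus V)\le2s_l\,Q\{|x^{\top}(\theta_l-\theta_j)|>(b-1)R\}
\le\frac{8\Lambda s}{(b-1)^2}=\frac{\eta s}{8A}.
\]
Since $M_J\le h$ on $E_J$,
\[
\int_{E_J}M_J\,d\nu\le h\,\nu(V)+\sum_{l\in J}\nu(T_l\setminus V)\le2hbR+\frac{\eta|J|s}{8A}.
\]
The two bounds give $|J|\le16AhbR/(\eta s)$, which is \eqref{eq:growth}.

\emph{Step 2: near-orthogonality.} No $\theta_l$ with $l\neq j$ is closer to $\theta_j$ than $Dr_j$.
Hence, by \eqref{eq:growth},
\[
\sum_{l\ne j}\frac1{|\theta_l-\theta_j|^2}\le\int_{Dr_j}^{\infty}\frac2{R^3}\,\frac{LR}s\,dR
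=\frac{2L}{Dr_js}.
\]
Lemma~\ref{lem:pair} now gives $\sum_{l\ne j}|\int\psi_j\psi_l\,d\nu|\le512\Lambda Ls/D=s$. Also
$\int\psi_j^2\,d\nu\le4s$. With $M'=\sum_j(s_j/r_j)\one_{W_j}$ we have $M-M'=\sum_j\psi_j$, and so
\begin{equation}
\int(M-M')^2\,d\nu\le5Ns .
\label{eq:bessel}
\end{equation}

\emph{Step 3: the region of high overlap.} Split $\{M>h\}$ into
\[
Z=\{M>h,\ M'<(1-\eta/2)M\},\qquad Y=\{M>h,\ M'\ge(1-\eta/2)M\}.
\]
The set $Z$ has small volume. On it $(M-M')^2\ge\eta^2hM/4$, so \eqref{eq:bessel} gives
\begin{equation}
\frac{Am}s\int_ZM\,d\nu\le\frac{20ANm}{\eta^2h}=\frac{\eta Nm}4 .
\label{eq:Z}
\end{equation}
The set $Y$ cannot hold all the units. By \eqref{eq:contrast}, $\int M'\,dP\le(1-\eta)\sum_jm_j$.
Since $1-\eta\le(1-\eta/2)^2$,
\begin{equation}
\int_YM\,dP\le(1-\eta/2)\sum_jm_j .
\label{eq:Y}
\end{equation}
The set $B=Z\cup(\{M\le h\}\cap U)$ belongs to $\mathcal B_{2N_0}$. Sum \eqref{eq:spread} over $j$
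for this set, using $m_j/\nu(T_j)\le m/s$. The result is
\[
\int_{E\setminus U}M\,dP+\int_YM\,dP\ \ge\ \sum_jm_j-\frac{Am}s\int_ZM\,d\nu
-\frac{Am}s\int_{E\cap U}M\,d\nu .
\]
Now \eqref{eq:Z}, \eqref{eq:Y} and $\sum_jm_j\ge Nm$ give \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Suppose that $N_0$ peaks with size in $[m,2m)$ are selected. Sort them by the residue of
$\lfloor\log_2s_j\rfloor$ modulo $q$, and keep the $N'\ge N_0/q$ peaks of the most frequent residue.
They fall into classes $t=1,2,\dots$, where class $t$ has $N^{(t)}$ members with scales in
$[s^{(t)},2s^{(t)})$, and $s^{(t+1)}\ge2^qs^{(t)}$.

Let $E_t$ be the set $E$ of Lemma~\ref{lem:main} for class $t$. Let $U_t$ be the union of the tubes of
the earlier classes. The sets $E_t\setminus U_t$ are disjoint, and the lemma gives
\[
h\,P(E_t\setminus U_t)\ge\frac{\eta N^{(t)}m}4-Ahm\,\frac{\nu(U_t)}{s^{(t)}} .
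\]
Since $\nu(U_t)\le4\sum_{t'<t}N^{(t')}s^{(t')}$, we have $\sum_t\nu(U_t)/s^{(t)}\le8N'2^{-q}$. Summing
over $t$,
\[
h|P|\ge N'm\Bigl(\frac\eta4-8Ah2^{-q}\Bigr)\ge\frac{\eta N'm}8 .
\]
Thus $N_0\le qN'\le C_0|P|/m$, contrary to the definition of $N_0$. This proves the first claim, and
it shows that the selection ends in every class.

Now take any peak $(\theta,s,r,m')$ with $2^i\le m'<2^{i+1}$. When the selection in its class has
ended, some selected peak is not separated from it. The first such peak was selected while
$(\theta,s,r,m')$ was still eligible, so its radius is at most $2r$. Its coefficients are therefore
within $2Dr$ of $\theta$. Its rank is at most $\sum_{i'\ge i}C_0|P|2^{-i'}\le4C_0|P|/m'$.
\end{proof}

\paragraph{A finite pool.} Suppose that $N_0$ candidates satisfying \eqref{eq:contrast} have been
selected with sizes in $[m,2m)$. If \eqref{eq:growth} holds in every class, Steps 2 and 3 apply, and
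the last proof shows that one of the sets $B$ built from the $U_t$ violates \eqref{eq:spread} for some
candidate. Otherwise pass to a subfamily $J$ that exceeds the bound in \eqref{eq:growth}, and repeat.
After at most $N_0$ such moves we reach a subfamily that exceeds its bound but within which
\eqref{eq:growth} holds. By Steps 2, 3 and 1, in that order, its set $B$ for $U$ the whole space
violates \eqref{eq:spread} for one of its members. In both cases a candidate that is not a peak has
been found, as claimed in Section~\ref{sec:cost}.

\section{Proof of Theorem~\ref{thm:sample}}

We use two published facts. The sets computed by a feedforward network of $k$ linear threshold units
with $w$ weights have Vapnik--Chervonenkis dimension $O(w\log k)$ \citep{baum1989}. For a class of
dimension $V$, the empirical law of $n_1$ independent units is uniformly within
$O[\{(V+\log(1/\xi))/n_1\}^{1/2}]$ of their law, with probability at least $1-\xi$
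\citep[Chapters~2--4]{devroye2001}.

\begin{proof}[Proof of part (i)]
Put $T=T(\theta,\sigma)$ and $m=8n_1/15$. Since $|P|\le n_1/\pi$, the index $k$ in \eqref{eq:spread}
is at most a fixed $k_0=O(1/\pi)$. A set of $\mathcal B_{k_0}$ is computed by a threshold network with
$O(k_0)$ units and $O(k_0d)$ weights. So the class has dimension $O\{(d/\pi)\log(2/\pi)\}$. With
probability at least $1-\xi/2$, the original group therefore has at least
$n_1\{G(T\setminus B)-1/30\}$ units in $T\setminus B$, for all $B\in\mathcal B_{k_0}$. After the
removals, \eqref{eq:group} gives
\[
P(T\setminus B)\ge n_1\Bigl\{\frac23-\rho\,\frac{\nu(T\cap B)}{\nu(T)}-\frac1{30}-\frac1{10}\Bigr\}
\ge m\Bigl\{1-2\rho\,\frac{\nu(T\cap B)}{\nu(T)}\Bigr\}.
\]
This is \eqref{eq:spread}. The hypothesis on $r$ is \eqref{eq:contrast} with $s=\sigma$ and
$\kappa=\frac12$. Hence $(\theta,\sigma,r,m)$ is a peak, and Theorem~\ref{thm:list} applies.
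\end{proof}

\begin{lemma}
\label{lem:refine}
Let $Q$ be standard normal, and consider the triples near one entry $j$. Any $N_1$ of them include two
that meet. Two that meet, with defects $\delta$ and $\delta'$, satisfy
$|\theta-\theta'|\le C\sigma(\delta+\delta')$, where $C$ depends only on $D$.
\end{lemma}

\begin{proof}
Let $V=T(\theta_j,b_1s_j)$. By Chebyshev's inequality, the tube $T(\theta,\sigma)$ of a near triple has
volume at least $s_j/2$ inside $V$. The tubes of two triples that do not meet have an intersection of
volume at most $4s_j\omega$. If no two of $N_1$ triples met, Bonferroni's inequality would give
\[
2b_1s_j=\nu(V)\ge N_1s_j/2-2N_1^2s_j\omega=(N_1-1)s_j/2,
\]
which is false.

For the second claim, subtract $x^{\top}\theta$ from the response and divide by $\sigma$. Then
$\theta=0$, $\sigma=1$ and $\theta'=(a,cu)$, with $c\ge0$ and $u$ a unit vector. Put
$z=u^{\top}\tilde x$ and $\gamma=(a,c,\sigma',w'/w)$. Nearness and meeting confine $\gamma$ to a compact
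set that depends only on $D$; the meeting condition is closed by Fatou's lemma. Under
$G_{\theta,\sigma}-(w'/w)G_{\theta',\sigma'}$ the pair $(z,y)$ has density
\[
g_\gamma(z,y)=\varphi(z)\Bigl\{\varphi(y)-\frac{w'}{w\sigma'}\,
\varphi\Bigl(\frac{y-a-cz}{\sigma'}\Bigr)\Bigr\},
\]
where $\varphi$ is the standard normal density. Let $H(\gamma)$ be the supremum of $|\int_Bg_\gamma|$
over the rectangles $B$ of the $(z,y)$ plane that lie in both windows of $7.5$ scales. Since $w'/w\le8$,
we have $H(\gamma)\le8(\delta+\delta')$. It remains to show that $|(a,c)|\le CH(\gamma)$.

If not, there is a convergent sequence $\gamma_n\to\gamma$ with $H(\gamma_n)/|(a_n,c_n)|\to0$. At the
limit the triples meet, so some point $(z_0,y_0)$ is within one scale of both lines. A small rectangle
$B_0$ about it lies in both windows for all large $n$. Hence $g_\gamma=0$ on $B_0$, and by analyticity
everywhere, so $\gamma=(0,0,1,1)$. Along a subsequence, $g_{\gamma_n}/|\gamma_n-\gamma|$ converges
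uniformly on $B_0$ to $\varphi(z)\varphi(y)$ times a non-trivial linear combination of $y$, $zy$, $y^2-1$
and $1$. Because $|\gamma_n-\gamma|\ge|(a_n,c_n)|$, this limit integrates to zero over every rectangle in
$B_0$. That contradicts the linear independence of the four functions.
\end{proof}

\begin{proof}[Proof of part (ii)]
The window $T(\theta,7.5\sigma)$ holds at most $2n_1$ units. So on the event of part (i),
$(\theta,\sigma,7.5\sigma,8n_1/15)$ is a peak. Theorem~\ref{thm:list} gives an entry $j$ of rank
$O(1/\pi)$, in the same class, with $|\theta_j-\theta|\le15D\sigma$. The true triple
$(\theta,\sigma,n_1)$ is then near entry $j$.

Intersections of four half-spaces have dimension $O(d)$. With probability at least $1-\xi/2$, the defect
of the true triple therefore satisfies
\[
\delta\le\varepsilon+C\sqrt{\{d+\log(1/\xi)\}/n_1}.
\]
By Lemma~\ref{lem:refine}, fewer than $N_1$ triples are chosen for each entry, so ranks grow by a factor
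of at most $N_1$. When the choice for entry $j$ ends, the true triple meets a chosen one. The first that
it meets was chosen while the true triple was eligible, and so has defect at most
$\delta+1/m_j\le\delta+4/n_1$. The second claim of the lemma gives the bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:band}}

(i) Put $\zeta=\tau/16$. For $k\in\mathbb Z$ let $\lambda_k=(1+\zeta)^k$, and let $P_k$ have density
$f_k=\{\min(f,\lambda_k)-\zeta\lambda_k\}_+$ with respect to $\nu$. We have $f_k\le\lambda_k$, and $f_k=0$
unless $\lambda_k<f/\zeta$. Hence $\sum_kf_k\le2f/\zeta^2$ and $\sum_k|P_k|\le2/\zeta^2$.

Apply Algorithm~\ref{alg:list} to each $P_k$, with $A=2$ and $\kappa=1-\tau/4$, and merge the lists in
decreasing order of size. By Theorem~\ref{thm:list}, the merged list has at most $2C_0\zeta^{-2}2^{-i}$
entries with size in $[2^i,2^{i+1})$.

Take a block with $F(s)\ge1-\tau/2$, and choose $k$ with $\lambda_k\le\lambda<\lambda_{k+1}$. Then
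\[
\min(f,\lambda)-2\zeta\lambda\le f_k\le\min(f,\lambda).
\]
Put $T=T(\theta,s)$ and $m=2s\lambda(1-5\tau/8)\ge s\lambda$. The lower bound gives $P_k(T)\ge m$. For every
$B$ it follows that $P_k(T\setminus B)\ge m-\lambda\nu(T\cap B)$, which implies \eqref{eq:spread} with
$A=2$. The upper bound gives
\[
\frac{P_k\{T(\theta,r_\ast)\}}{2r_\ast}\le\lambda(1-\tau)\le\Bigl(1-\frac\tau4\Bigr)\frac m{2s}.
\]
So $(\theta,s,r_\ast,m)$ is a peak of $P_k$. An entry of the same class lies within $2Dr_\ast$ of $\theta$,
and its rank in the merged list is at most $8C_0\zeta^{-2}/m$.

(ii) Call $\int_B\{\lambda-\min(f,\lambda)\}\,d\nu$ the deficit of a set $B$. The deficit of
$T(\theta,r_\ast)$ is $2\tau\lambda r_\ast$. Let $|v|\le\tau r_\ast/\sqrt\Lambda$. The part of
$T(\theta+(0,v),r_\ast)$ outside $T(\theta,r_\ast)$ has volume at most
$\E_Q|v^{\top}\tilde x|\le\tau r_\ast$. So $T(\theta+(0,v),r_\ast)$ has deficit at most
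$3\tau\lambda r_\ast$.

This tube contains $\lfloor r_\ast/s\rfloor\ge r_\ast/(2s)$ parallel tubes of half-width $s$ with disjoint
interiors. One of them has deficit at most $6\tau\lambda s$, and hence fill at least $1-3\tau$. For the last
claim, comparison of volumes shows that $N$ equal balls covering a ball of radius $R$ in $\R^p$ have radius
at least $RN^{-1/p}$. \qed

\section{Proof of Proposition~\ref{prop:limits}}

(i) Under $P$ let $x\sim Q$ and $y\sim\mathcal N(0,R^2)$ be independent, with $R\ge2$. Take any
$\theta=(0,v)$ with $|v|\le R$, and put $s=1$, $r=2$ and $m=P\{T(\theta,1)\}$. The residual is centred normal,
with standard deviation between $R$ and $\sqrt2R$. Its density is unimodal, so \eqref{eq:contrast} holds with
$\kappa=1$. Moreover $m/2\ge\varphi(1/R)/(\sqrt2R)\ge\varphi(0)/(2R)$, while $P\le\{\varphi(0)/R\}\nu$. So
\eqref{eq:spread} holds with $A=2$ for all $B$. The claimed list would cover a ball of radius $R$ in $\R^p$ by
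$CR/\varphi(0)$ balls of radius $2C$. For $p\ge2$ this is impossible when $R$ is large.

(ii) Let $t$ and $e$ be uniform on $[-1,1]$, and let $z_1,\dots,z_p$ be uniform on $[-2,2]$, all independent.
Put $\tilde x_l=t$ if $|z_l-t|\le2\pi$, and $\tilde x_l=z_l$ otherwise. Put $y=(5\sigma/\pi)t+\sigma e$, and let
$P$ be the law of $(x,y)$. Let $\theta_j$ have intercept zero, slope $5\sigma/\pi$ in coordinate $j$, and
other slopes zero.

The event $|z_j-t|\le2\pi$ has probability $\pi$, and it is independent of $t$, $e$ and the other $z_l$. Let
$G_j$ be the conditional law given this event. On the event, $y-x^{\top}\theta_j=\sigma e$. Off it,
$|y-x^{\top}\theta_j|>9\sigma$. So $P=\pi G_j$ on $T(\theta_j,7.5\sigma)$. The $\theta_j$ are more than
$7\sigma/\pi$ apart, which gives the claim about lists.

For the small-ball bound, write $u^{\top}\tilde x=X+X'$ under $G_j$, where
\[
X=u_jt+\sum_{l\ne j}u_lz_l,\qquad X'=\sum_{l\ne j}u_l(\tilde x_l-z_l).
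\]
A log-concave density on the line is at most the reciprocal of its standard deviation
\citep[Lemma~5.5]{lovasz2007}, so $X$ has density at most $\sqrt3$. Given $t$, the differences $\tilde x_l-z_l$
are independent and centred, with variance $4\pi^3/3$. For $w\ge\pi$ we conclude that
\[
G_j(|u^{\top}\tilde x-a|\le w)\le\Pr(|X-a|\le2w)+\Pr(|X'|>w)\le4\sqrt3\,w+\frac{4\pi^3}{3w^2}\le9w .
\]
This completes the proof. \qed

\end{document}
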